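# Optimal stochastic cubic regularized Newton methods with deflated momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, He, Wang and Peng recently studied stochastic cubic regularized Newton (SCRN) methods for problems in which gradients have a small error $\delta$ and Hessian samples have a bounded third moment in the Frobenius norm. We ask how many Hessian samples such problems require, and how the answer depends on $\delta$. For finding an $(\epsilon,\sqrt\epsilon)$-second-order stationary point, we show that the dimension-free answer is
$$\widetilde\Theta\big(\epsilon^{-9/4}+\epsilon^{-5/2}(\delta/\epsilon)^4\big).$$
Once $\delta$ is slightly below $\epsilon^{17/16}$, it is exactly $\Theta(\epsilon^{-9/4})$, and it becomes $\Theta(\epsilon^{-7/4})$ if the samples are mean-cubed smooth. The upper bounds come from a new SCRN method that locates the noisiest directions of its momentum estimator and measures them again with gradient differences. The lower bounds hold for randomized algorithms with unrestricted query points.

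## 1 Introduction

We study the nonconvex problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ has a Lipschitz continuous Hessian. With exact derivatives, the cubic regularized Newton (CRN) method [14] finds an $(\epsilon,\sqrt\epsilon)$-second-order stationary point in $\mathcal O(\epsilon^{-3/2})$ iterations, which is optimal [5].

When Hessians must be sampled, the number of samples becomes a main cost. Subsampled CRN methods [11, 16, 19] use $\widetilde{\mathcal O}(\epsilon^{-5/2})$ Hessian samples. If the samples are themselves smooth, recursive variance reduction lowers this to $\widetilde{\mathcal O}(\epsilon^{-2})$ [22], and the recent bound for independent tolerances in [6] has the same order at this target. Arjevani et al. [2] proved a lower bound of $\Omega(\epsilon_H^{-5})$ for curvature tolerance $\epsilon_H$ under bounded variance, which corresponds to $\epsilon^{-5/2}$.

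Yang et al. [20] singled out problems where accurate gradients are cheap and accurate Hessians are not. In their model the gradient has a small, possibly biased, error $\delta$, and the Hessian noise has a bounded third moment in the Frobenius norm. Their two momentum methods reach an $(\epsilon,\sqrt\epsilon)$-point with $\mathcal O(\epsilon^{-7/2})$ and $\mathcal O(\epsilon^{-5/2})$ Hessian evaluations, the latter under mean-cubed smoothness. Neither these bounds nor their choices of $\delta$ depend on $n$.

Gradients of such accuracy cannot efficiently find negative curvature by themselves in high dimension. Accordingly, the guarantee for escaping saddle points with biased gradients in [21] deteriorates polynomially with $n$. The gradient–Hessian trade-offs in [1, 18] and the bounds for biased oracles in [15] concern first-order stationarity. This leaves the following question.

> *Can more accurate gradients reduce the number of Hessian samples needed for second-order stationarity, uniformly in the dimension? If so, at what rate, and up to what limit?*

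We show that halving $\delta$ divides the required number of samples by about sixteen, until a floor set by the third moment is reached. Table 1 summarizes the bounds.

**Table 1.** Cost of finding an $(\epsilon,\sqrt\epsilon)$-point. Logarithms are omitted from the gradient errors. The spectral and Frobenius noise conditions do not imply each other.

| Method | Hessian noise | Smooth samples | Gradient error | Hessian evaluations |
|---|---|---|---|---|
| Subsampled CRN [11, 16, 19] | bounded, spectral | no | $\epsilon$ | $\widetilde{\mathcal O}(\epsilon^{-5/2})$ |
| Polyak momentum [20] | third moment, Frobenius | no | $\epsilon^{2}$ | $\mathcal O(\epsilon^{-7/2})$ |
| **This paper** | third moment, Frobenius | no | $\epsilon^{17/16}$ | $\Theta(\epsilon^{-9/4})$ |
| Variance reduction [6, 22] | bounded, spectral | yes | $\epsilon$ | $\widetilde{\mathcal O}(\epsilon^{-2})$ |
| Recursive momentum [20] | third moment, Frobenius | yes | $\epsilon^{3/2}$ | $\mathcal O(\epsilon^{-5/2})$ |
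| **This paper** | third moment, Frobenius | yes | $\epsilon^{17/16}$ | $\Theta(\epsilon^{-7/4})$ |

Our contributions are as follows.

- We give an SCRN method (Algorithm 1) that attains these rates with $\mathcal O(\epsilon^{-3/2})$ iterations and $\widetilde{\mathcal O}(\epsilon^{-7/4})$ gradient evaluations. It uses fewer Hessians, fewer gradients and less accurate gradients than the methods of [20].
- We prove that both Hessian counts are optimal up to constant factors. Without sample smoothness, we also determine the dependence on $\delta$ up to logarithms. The third moment is essential: with second moments only, the lower bounds rise to $\epsilon^{-5/2}$ and $\epsilon^{-2}$.

Section 2 fixes the model. Sections 3 and 4 state the upper and lower bounds, and Section 5 proves them.

## 2 Notation and assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $t_+=\max\{t,0\}$. Scalar functions act on symmetric matrices through their eigenvalues. The letter $C$ denotes an absolute constant whose value may change between occurrences.

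**Assumption 1.**

(a) The starting point satisfies $f(x^0)-\inf f\le\Delta$.

(b) $\|\nabla^2f(y)-\nabla^2f(x)\|_F\le L\|y-x\|$ for all $x,y$.

(c) A gradient estimator $G$ satisfies $\mathbb E_\zeta\|G(x;\zeta)-\nabla f(x)\|^{3/2}\le\delta^{3/2}$ for all $x$, where $\delta>0$.

(d) A symmetric Hessian estimator $H$ satisfies $\mathbb E_\xi H(x;\xi)=\nabla^2f(x)$ and $\mathbb E_\xi\|H(x;\xi)-\nabla^2f(x)\|_F^3\le\sigma^3$ for all $x$.

**Assumption 2.** For some $L_H\ge L$, we have $\mathbb E_\xi\|H(y;\xi)-H(x;\xi)\|_F^3\le L_H^3\|y-x\|^3$ for all $x,y$.

**Remark 1.** These are the assumptions of [20]. Our $L$ is their Frobenius constant $L_F$, which also bounds the spectral Lipschitz constant. We treat $\delta$ as a parameter of the problem. By Jensen's inequality, the bound in Assumption 2 implies (b) with constant $L_H$, so requiring $L_H\ge L$ is harmless. We set $L_H=\infty$ when Assumption 2 is not imposed.

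**Definition 1** ([20]). A random point $x$ is an $(\epsilon_g,\epsilon_H)$-stochastic second-order stationary point (SSOSP) of (1) if $\mathbb E\|\nabla f(x)\|^{3/2}\le\epsilon_g^{3/2}$ and $\mathbb E[\lambda_{\min}(\nabla^2f(x))^3]\ge-\epsilon_H^3$.

Given $\epsilon>0$, we set
$$\gamma=\sqrt{L\epsilon},\qquad s=\frac\sigma\gamma,\qquad T=\frac{\Delta L^2}{\gamma^3},\qquad \theta=\min\Big\{1,\frac{L_H}{Ls}\Big\},\tag{2}$$
and seek an $(\epsilon,\gamma)$-SSOSP. Thus $T$ is of order $\epsilon^{-3/2}$ and $s$ is of order $\epsilon^{-1/2}$. The parameter $\theta$ equals $1$ if $L_H=\infty$ and is of order $\epsilon^{1/2}$ otherwise.

## 3 SCRN with deflated momentum

This section presents the method and its complexity.

Under Assumption 1(d), the variance matrix $\mathbb E(H-\nabla^2f)^2$ has trace at most $\sigma^2$, so it is large in only a few directions. Alongside a recursive momentum estimator $M_k$ [7, 20], our method maintains a matrix $W_k$ that records these directions. On the leading eigenspace of $W_k$, it replaces $M_k$ by gradient differences. With $b$ samples and about $\rho$ corrected directions, the spectral error falls from $\sigma b^{-1/2}$ to $\sigma(\rho b)^{-1/2}+\sigma b^{-2/3}$. Combining deflation with sampling is familiar from trace estimation [12].

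We use two subroutines. The first is the selection rule of [13]. To compute $\widetilde G(x)$, draw five independent values of $G(x;\cdot)$, and return one whose distance to its second-nearest neighbor among the other four is smallest.

The second is $\mathrm{Probe}(x,U)$, where $U\in\mathbb R^{n\times r}$ has orthonormal columns. It estimates $\nabla^2f(x)UU^T$, and returns $0$ if $r=0$. Otherwise, draw a standard Gaussian matrix $Z=[z_1,\dots,z_{36r}]\in\mathbb R^{r\times36r}$, repeating the draw until its smallest singular value is at least $3\sqrt r$. Set
$$\tau=(\delta/L)^{1/2}r^{-1/8},\qquad y_j=\frac{\widetilde G(x+\tau Uz_j)-\widetilde G(x-\tau Uz_j)}{2\tau},$$
and return $[y_1,\dots,y_{36r}]Z^\dagger U^T$, where $Z^\dagger$ is the pseudoinverse.

---

**Algorithm 1** SCRN with deflated momentum

**Input:** $x^0$, $\theta\in(0,1]$, $b,\alpha,\mu>0$, and an integer $K$.

**Initialize:** $M_{-1}=W_{-1}=0$, $x^{-1}=x^0$, $\theta_0=1$, and $\theta_k=\theta$ for $k\ge1$.

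**For** $k=0,\dots,K-1$:

1. Let $b_k=\lceil\theta_kb\rceil$. Draw independent copies $Y_j,Y_j'$, $1\le j\le b_k$, of $H(x^k;\xi)-(1-\theta_k)H(x^{k-1};\xi)$. With $D_j=(Y_j-Y_j')/(2b_k)$, set
$$M_k=(1-\theta_k)M_{k-1}+\sum_j\frac{Y_j+Y_j'}{2b_k},\qquad W_k=(1-\theta_k)W_{k-1}+\sum_j\frac{D_j^2}{\max\{\mu,\|D_j\|_F\}}.$$

2. Let $U_k\in\mathbb R^{n\times r_k}$ collect orthonormal eigenvectors of $W_k$ for all eigenvalues above $\alpha$. With $P=U_kU_k^T$, $P^\perp=I-P$ and $\widehat A=\mathrm{Probe}(x^k,U_k)$, set
$$B_k=P^\perp M_kP^\perp+P^\perp\widehat A+\widehat A^TP^\perp+\tfrac12(P\widehat A+\widehat A^TP).$$

3. With $g^k=G(x^k;\zeta^k)$, set $x^{k+1}=x^k+d^k$, where
$$d^k\in\operatorname*{Arg\,min}_d\Big\{(g^k)^Td+\tfrac12d^TB_kd+\tfrac L3\|d\|^3\Big\}.$$

**Output:** $x^{\iota_K}$, with $\iota_K$ uniform on $\{1,\dots,K\}$.

---

The next theorem is proved in Section 5.2.

**Theorem 1.** *There is an absolute constant $c\in(0,1)$ with the following property. Let Assumption 1 hold, together with Assumption 2 if $L_H<\infty$. Suppose that the quantities in (2) satisfy $s\ge1$ and $\theta T\ge1$. For $\rho\ge1$, put $\ell=1+\ln\rho$ and run Algorithm 1 with*
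$$\alpha=c\gamma,\qquad \mu=\frac\alpha{2\ell},\qquad b=\max\Big\{\Big(\frac\sigma\alpha\Big)^{3/2},\frac{\sigma^2}{\rho\alpha^2}\Big\},\qquad K=\Big\lceil\frac T{c^3}\Big\rceil.\tag{3}$$
*If $\delta\le c^2\epsilon(\rho\ell)^{-1/4}$, then $x^{\iota_K}$ is an $(\epsilon,\gamma)$-SSOSP of (1). The method makes at most*
$$C\,\theta T\big(s^{3/2}+s^2/\rho\big)$$
*Hessian evaluations, and at most $CT\rho\ell$ gradient evaluations in expectation.*

**Remark 2.** (i) The choice $\rho=s^{1/2}$ allows $\delta$ of order $\epsilon^{17/16}\ln^{-1/4}(1/\epsilon)$. It uses $\mathcal O(\epsilon^{-7/4}\ln(1/\epsilon))$ gradients. The Hessian counts without and with Assumption 2 are
$$\mathcal O\Big(\frac{\Delta\sigma^{3/2}}{L^{1/4}\epsilon^{9/4}}\Big)\qquad\text{and}\qquad\mathcal O\Big(\frac{\Delta L_H\sigma^{1/2}}{L^{3/4}\epsilon^{7/4}}\Big).$$

(ii) For tolerances with $\epsilon_H\le\sqrt{L\epsilon_g}$, take $\epsilon=\epsilon_H^2/L$. The bounds $\epsilon_H^{-7}$ and $\epsilon_H^{-5}$ of [20] then improve to $\epsilon_H^{-9/2}$ and $\epsilon_H^{-7/2}$.

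## 4 Lower complexity bounds

This section shows that the Hessian counts above cannot be improved.

An algorithm may be randomized and adaptive, and may query and output arbitrary points. Each oracle call returns either $G(x;\zeta)$ or the matrix $H(x;\xi)$. The sample $\xi$ may be fresh or previously used, and it is observed only through the returned matrices. The proof of the following theorem is in Section 5.3.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that $s\ge C$, $\theta T\ge C$, $0<\delta\le\epsilon$, $Q\ge1$, and*
$$n\ge C\,T\theta^{-3}(\epsilon/\delta)^4\ln^2(TQ).$$
*Consider the instances on $\mathbb R^n$ that satisfy Assumption 1, together with Assumption 2 if $L_H<\infty$. Suppose that on each of them an algorithm returns an $(\epsilon,\gamma)$-SSOSP using at most $Q$ oracle calls in expectation. Then on some instance its expected number of Hessian evaluations is at least*
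$$C^{-1}\theta Ts^{3/2}.\tag{4}$$
*If $L_H=\infty$, then on some instance this number is at least*
$$C^{-1}\,\frac{Ts^2(\delta/\epsilon)^4}{\ln^2(TQ)}.\tag{5}$$

Call an algorithm *dimension-free* if its expected total number of oracle calls is bounded by a polynomial in $1/\epsilon$ that does not depend on $n$.

**Corollary 1.** *Fix $\Delta,L,\sigma,L_H$, let $\epsilon\to0$, and let $0<\delta\le c^2\epsilon$ be independent of $n$. Under Assumption 1, the optimal worst-case number of Hessian evaluations for a dimension-free algorithm is*
$$\widetilde\Theta\big(\epsilon^{-9/4}+\epsilon^{-5/2}(\delta/\epsilon)^4\big).$$
*If $\delta$ is at most a sufficiently small multiple of $\epsilon^{17/16}\ln^{-1/4}(1/\epsilon)$, this number is $\Theta(\epsilon^{-9/4})$, and under Assumptions 1 and 2 it is $\Theta(\epsilon^{-7/4})$.*

*Proof.* Let $u=(c^2\epsilon/\delta)^4\ge1$. Apply Theorem 1 with $\rho=\min\{s^{1/2},u/(1+\ln u)\}$, which satisfies $\rho\ge1$ and $\rho\ell\le u$. Theorem 2 gives the matching lower bounds. ∎

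**Remark 3.** (i) If the third moments in Assumptions 1(d) and 2 are replaced by second moments, the same proof gives $C^{-1}\theta Ts^2$ in place of (4), for every $\delta\in(0,\epsilon]$. This is of order $\epsilon^{-5/2}$ without sample smoothness and $\epsilon^{-2}$ with it.

(ii) Some condition on $n$ is necessary. If $\delta$ is a small multiple of $\epsilon n^{-1/4}$, Lemma 3 below with $U=I$ estimates the whole Hessian from $\mathcal O(n)$ gradients.

(iii) Under Assumption 2, we do not know whether Theorem 1 is sharp for $\delta$ between $\epsilon^{17/16}$ and $\epsilon$.

## 5 Proof of the main results

We measure stationarity by
$$\Lambda(x)=\max\big\{\sqrt{L\|\nabla f(x)\|},\,-\lambda_{\min}(\nabla^2f(x))\big\}.$$
The bound $\mathbb E\Lambda(x)^3\le\gamma^3$ implies that $x$ is an $(\epsilon,\gamma)$-SSOSP.

The potential in [20] contains the cubed Frobenius norm of the error $E_k=M_k-\nabla^2f(x^k)$. Ours charges only for the part of $\pm E_k$ that exceeds $W_k$. Define
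$$\phi(t)=\int_0^\infty(t-\alpha+2\mu u)_+^3e^{-u}\,du,\qquad \psi(t)=\phi(t)-\phi(0)-\phi'(0)t,\qquad \Psi(Z)=\operatorname{Tr}\psi(Z),$$
and
$$\mathcal R_k=\frac{\Psi(E_k-W_k)+\Psi(-E_k-W_k)}{\alpha^3}+\frac{\operatorname{Tr}W_k}{\rho\ell\alpha}.\tag{6}$$
The function $\psi$ is convex, with $\psi(0)=\psi'(0)=0$ and $\psi''(t)\ge6(t-\alpha)_+$. Hence, for symmetric $Z$ and $t\in[0,1]$,
$$\Psi(Z)\ge(\lambda_{\max}(Z)-\alpha)_+^3,\qquad \Psi(tZ)\le t\Psi(Z).\tag{7}$$

Our main tool is the following inequality. It builds on ideas from self-normalized matrix inequalities [9], paired variance estimators [17], and the subtraction of a tangent to remove the dimension [10].

**Lemma 1.** *Let $Y,Y'$ be independent, identically distributed symmetric matrices with $\mathbb E\|Y-\mathbb EY\|_F^3\le\nu^3$. Put*
$$X=\frac{Y+Y'}2-\mathbb EY,\qquad D=\frac{Y-Y'}2,\qquad V=\frac{D^2}{\max\{\mu,\|D\|_F\}}.$$
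*Then $\mathbb E\operatorname{Tr}V\le\nu^2/\mu$, and every fixed symmetric $Z$ satisfies*
$$\mathbb E\Psi(Z\pm X-V)\le\Psi(Z)+20\nu^3+24\mu e^{-\alpha/(2\mu)}\nu^2.$$

*Proof.* The function $\phi''$ is nonnegative, convex and $6$-Lipschitz, and $\phi'(0)=24\mu^2e^{-\alpha/(2\mu)}$. Integration by parts gives $\phi'(t)=3(t-\alpha)_+^2+2\mu\phi''(t)$, so $2\phi''\le\phi'/\mu$. Applying $12x\le3x^2/v+12v$ under the integral gives $2\phi''\le\phi'/v+12v$ for $v>0$. Together these yield
$$2\phi''\le\frac{\phi'}{\max\{\mu,v\}}+12v\qquad\text{for all }v\ge0.\tag{8}$$

Let $S$ be symmetric, and let $(\lambda_i,u_i)$ be the eigenpairs of $Z+tS$. The Daleckii–Krein formula [4, Theorem V.3.3] gives
$$\frac{d^2}{dt^2}\Psi(Z+tS)=\sum_{i,j}\frac{\phi'(\lambda_i)-\phi'(\lambda_j)}{\lambda_i-\lambda_j}(u_i^TSu_j)^2,$$
where the quotient is $\phi''(\lambda_i)$ if $\lambda_i=\lambda_j$. By convexity of $\phi''$, each quotient is at most $(\phi''(\lambda_i)+\phi''(\lambda_j))/2$. The sum is therefore at most $\operatorname{Tr}(\phi''(Z+tS)S^2)$.

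Expanding in the eigenbases of $Z+tS$ and $Z$ shows that $\|\phi''(Z+tS)-\phi''(Z)\|_F\le6t\|S\|_F$. Taylor's formula now gives
$$\Psi(Z+S)\le\Psi(Z)+\operatorname{Tr}(\psi'(Z)S)+\tfrac12\operatorname{Tr}(\phi''(Z)S^2)+\|S\|_F^3.\tag{9}$$

Take $S=\pm X-V$. We have $\mathbb EX=0$, $\mathbb EX^2=\mathbb ED^2$ and $V^2\preceq D^2$, so
$$\mathbb ES=-\mathbb EV,\qquad \mathbb ES^2\preceq2\mathbb EX^2+2\mathbb EV^2\preceq4\mathbb ED^2.$$
By Minkowski's inequality, $\mathbb E\|X\|_F^3$ and $\mathbb E\|D\|_F^3$ are at most $\nu^3$. Thus $\mathbb E\|S\|_F^3\le8\nu^3$ and $\mathbb E\operatorname{Tr}V\le\nu^2/\mu$. Taking expectations in (9), we obtain
$$\mathbb E\Psi(Z+S)\le\Psi(Z)+\frac{\phi'(0)\nu^2}\mu+8\nu^3+\mathbb E\operatorname{Tr}\Big[\Big(2\phi''(Z)-\frac{\phi'(Z)}{\max\{\mu,\|D\|_F\}}\Big)D^2\Big].$$
By (8) with $v=\|D\|_F$, the last term is at most $12\nu^3$. ∎

### 5.1 Properties of cubic steps and gradient probes

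The first lemma is a standard inexact form of the analysis in [14]. Compare [20, Lemmas 2 and 3].

**Lemma 2.** *Let $t_k=L\|d^k\|$ and $e_k=\max\{\|B_k-\nabla^2f(x^k)\|,\sqrt{L\|g^k-\nabla f(x^k)\|}\}$. Then*
$$L^2f(x^{k+1})\le L^2f(x^k)-\tfrac16t_k^3+4e_k^3,\qquad \Lambda(x^{k+1})^3\le32(t_k^3+e_k^3).$$

*Proof.* We drop the index $k$. A global minimizer of the subproblem satisfies $g+Bd+td=0$ and $B+tI\succeq0$ [14]. Hence $g^Td+\frac12d^TBd\le-\frac L2\|d\|^3$, and Taylor's inequality gives
$$L^2\big(f(x+d)-f(x)\big)\le-\tfrac13t^3+\tfrac12et^2+e^2t\le-\tfrac16t^3+4e^3.$$
The last step uses $\max_{u\ge0}(-u^3/6+u^2/2+u)<4$. The same optimality conditions give
$$L\|\nabla f(x+d)\|\le\tfrac32t^2+et+e^2,\qquad \nabla^2f(x+d)\succeq-(2t+e)I.$$
Thus $\Lambda(x+d)\le2(t+e)$, which implies the second claim. ∎

The next lemma is the source of the fourth power of $\delta/\epsilon$. Its proof uses the Gaussian Poincaré inequality $\operatorname{Var}h(z)\le\mathbb E\|\nabla h(z)\|^2$. We also use [8, Theorem II.13]: a standard Gaussian $r\times N$ matrix with $N\ge r$ has expected spectral norm at most $\sqrt N+\sqrt r$, and its smallest singular value is below $\sqrt N-\sqrt r-t$ with probability at most $e^{-t^2/2}$.

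**Lemma 3.** *Under Assumption 1, $\mathrm{Probe}(x,U)$ makes $360r$ gradient evaluations and satisfies*
$$\mathbb E\|\mathrm{Probe}(x,U)-\nabla^2f(x)UU^T\|^3\le C(L\delta)^{3/2}r^{3/8}.$$

*Proof.* If three of the five values used by $\widetilde G(x)$ lie within $t$ of $\nabla f(x)$, the selected value lies within $2t$ of one of them. By Markov's inequality and independence, its error exceeds $3t$ with probability at most $10(\delta/t)^{9/2}$. Hence
$$\mathbb E\|\widetilde G(x)-\nabla f(x)\|^3\le C\delta^3.\tag{10}$$

For a standard Gaussian $z\in\mathbb R^r$, consider the remainder
$$R(z)=\frac{\nabla f(x+\tau Uz)-\nabla f(x-\tau Uz)}{2\tau}-\nabla^2f(x)Uz.$$
We claim that
$$(\mathbb E\|R\|^4)^{1/2}\le8L^2\tau^2r,\qquad \|\mathbb ERR^T\|\le5L^2\tau^2\sqrt r.\tag{11}$$
By mollification and Fatou's lemma, it suffices to prove this for smooth $f$.

The map $R$ is odd, and its Jacobian has Frobenius norm at most $L\tau\|z\|$. The Poincaré inequality for its coordinates gives $\mathbb E\|R\|^2\le L^2\tau^2r$. Applied to $\|R\|^2$, it gives
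$$\mathbb E\|R\|^4\le(L^2\tau^2r)^2+4L^2\tau^2(\mathbb E\|z\|^4)^{1/2}(\mathbb E\|R\|^4)^{1/2}.$$
Since $\mathbb E\|z\|^4\le3r^2$, the first bound in (11) follows.

For the second, fix a unit vector $w$ and put $g(y)=w^T\nabla f(x+Uy)$. Symmetry of third derivatives and Assumption 1(b) give $\|\nabla^2g\|_F\le L$, so $|\operatorname{Tr}\nabla^2g|\le L\sqrt r$. By the heat equation,
$$h(y):=\mathbb Eg(y+\tau z)-g(y)=\frac12\int_0^{\tau^2}\mathbb E\operatorname{Tr}\nabla^2g(y+\sqrt tz)\,dt$$
satisfies $|h|\le L\tau^2\sqrt r/2$. Since $\nabla h$ is $2L$-Lipschitz,
$$\|\nabla h(0)\|^2\le4L\big(h(0)-\inf h\big)\le4L^2\tau^2\sqrt r.$$
The gradient of $w^TR$ is $\frac12(\nabla g(\tau z)+\nabla g(-\tau z))-\nabla g(0)$. Applying the Poincaré inequality to $w^TR$, and then to the coordinates of $\nabla g(\tau z)$, gives
$$\mathbb E(w^TR)^2\le\mathbb E\|\nabla g(\tau z)-\nabla g(0)\|^2\le L^2\tau^2+\|\nabla h(0)\|^2\le5L^2\tau^2\sqrt r.$$
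This proves (11).

Let $\Sigma=\frac1{36r}\sum_jR(z_j)R(z_j)^T$. For unconditioned Gaussian $Z$, we have $\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2\le\mathbb E\|R\|^4/(36r)$. By (11), $(\mathbb E\|\Sigma\|^2)^{1/2}\le7L^2\tau^2\sqrt r$. A draw of $Z$ is accepted with probability at least $1-e^{-2r}>1/2$, so conditioning at most doubles expectations of nonnegative quantities.

Write $y_j=\nabla^2f(x)Uz_j+R(z_j)+n_j$, where $\mathbb E\|n_j\|^3\le C(\delta/\tau)^3$ by (10). Since $ZZ^\dagger=I$ and $\|Z^\dagger\|\le2/\sqrt{36r}$, the error of the probe is at most
$$2\|\Sigma\|^{1/2}+2\Big(\frac1{36r}\sum_j\|n_j\|^2\Big)^{1/2}.$$
By Jensen's inequality, its third moment is at most $C(L\tau r^{1/4}+\delta/\tau)^3$. Substituting $\tau$ completes the proof. ∎

### 5.2 Proof of the main results in Section 3

We first derive a recurrence for $\mathcal R_k$ and show that it controls both the error of the cubic model and the number of probes. For the analysis, Step 1 is also carried out at $k=K$.

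**Lemma 4.** *In the setting of Theorem 1, with any $c\in(0,1)$, we have $\mathbb E\mathcal R_0\le52$ and $r_k\le\rho\ell\mathcal R_k$. Moreover,*
$$\mathbb E\mathcal R_{k+1}\le(1-\theta)\mathbb E\mathcal R_k+208\,\theta\big(1+8\,\mathbb Et_k^3/\gamma^3\big),\tag{12}$$
$$\mathbb Ee_k^3\le C_1\alpha^3(1+\mathbb E\mathcal R_k),\tag{13}$$
*where $C_1$ is an absolute constant that does not depend on $c$.*

*Proof.* Condition on the history before iteration $k$, and put $w=1+2t_{k-1}/\gamma$, with $t_{-1}=0$. Each sample in Step 1 has the form
$$Y=\theta_kH(x^k;\xi)+(1-\theta_k)\big(H(x^k;\xi)-H(x^{k-1};\xi)\big).$$
If $\theta_k=1$, the second term vanishes. Otherwise $L_H\|d^{k-1}\|=\theta\sigma t_{k-1}/\gamma$ by (2). In both cases,
$$(\mathbb E\|Y-\mathbb EY\|_F^3)^{1/3}\le\theta_k\sigma w.$$

Let $X_j,V_j$ be the matrices of Lemma 1 for the pair $(Y_j/b_k,Y_j'/b_k)$. Step 1 gives
$$\pm E_k-W_k=(1-\theta_k)(\pm E_{k-1}-W_{k-1})+\sum_{j=1}^{b_k}(\pm X_j-V_j).$$
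For $\nu=\theta_k\sigma w/b_k$, the choices in (3) imply
$$b_k\nu^3\le\theta_k\alpha^3w^3,\qquad b_k\nu^2\le\theta_k\rho\alpha^2w^2,\qquad 24\mu e^{-\alpha/(2\mu)}\le5\alpha/\rho.$$
Apply (7), and then Lemma 1 successively for $j=1,\dots,b_k$. The new samples add at most $25\theta_k\alpha^3w^3$ in expectation to each $\Psi$ term in (6), and at most $2\theta_k\rho\ell\alpha w^2$ to the trace. The conditional expectation of $\mathcal R_k$ is therefore at most $(1-\theta_k)\mathcal R_{k-1}+52\theta_kw^3$. This gives $\mathbb E\mathcal R_0\le52$, and it gives (12) because $w^3\le4(1+8t_{k-1}^3/\gamma^3)$.

Since $W_k\succeq0$, we have $r_k\le\operatorname{Tr}W_k/\alpha\le\rho\ell\mathcal R_k$. By (7),
$$\pm E_k\preceq W_k+\alpha(1+\mathcal R_k^{1/3})I.$$
As $P^\perp W_kP^\perp\preceq\alpha I$, it follows that $\|P^\perp E_kP^\perp\|\le\alpha(2+\mathcal R_k^{1/3})$. The formula for $B_k$ returns $\nabla^2f(x^k)$ when $M_k=\nabla^2f(x^k)$ and $\widehat A=\nabla^2f(x^k)P$. Hence
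$$\|B_k-\nabla^2f(x^k)\|\le\alpha(2+\mathcal R_k^{1/3})+3\|\widehat A-\nabla^2f(x^k)P\|.$$
The condition on $\delta$ reads $L\delta\le\alpha^2(\rho\ell)^{-1/4}$. By Lemma 3, the conditional third moment of the last norm is at most $C\alpha^3\mathcal R_k^{3/8}\le C\alpha^3(1+\mathcal R_k)$. Also $\mathbb E(L\|g^k-\nabla f(x^k)\|)^{3/2}\le\alpha^3$. This proves (13). ∎

*Proof of Theorem 1.* Choose $c$ by $c^{-3}=384(1+1305C_1)$, and define the potential
$$\mathcal P_k=L^2\big(f(x^k)-\inf f\big)+\frac{5C_1\alpha^3}\theta\,\mathcal R_k\ge0.$$
By induction using Lemmas 2 and 4, all the expectations below are finite. Lemma 2 and (12) give
$$\mathbb E[\mathcal P_{k+1}-\mathcal P_k]\le-\Big(\frac16-8320C_1c^3\Big)\mathbb Et_k^3+4\mathbb Ee_k^3-5C_1\alpha^3\mathbb E\mathcal R_k+1040C_1\alpha^3.$$
Using $8320C_1c^3\le1/12$ and (13), we obtain
$$\mathbb E[\mathcal P_{k+1}-\mathcal P_k]\le-\tfrac1{12}\mathbb E[t_k^3+e_k^3]+1045C_1\alpha^3.$$
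Since $L^2\Delta\le K\alpha^3$ and $\theta K\ge1$, we have $\mathbb E\mathcal P_0\le(1+260C_1)K\alpha^3$. Summing over $k$ yields
$$\frac1K\sum_{k=0}^{K-1}\mathbb E[t_k^3+e_k^3]\le12(1+1305C_1)\alpha^3=\frac{\gamma^3}{32}.\tag{14}$$
By Lemma 2, $\mathbb E\Lambda(x^{\iota_K})^3\le\gamma^3$, so the output is an $(\epsilon,\gamma)$-SSOSP.

Since $\theta b\ge\theta s\ge1$ and $\theta K\ge1$, the number of Hessian evaluations is at most $4\sum_{k<K}b_k\le16\theta Kb$. Summing (12) and using (14) gives $\sum_{k<K}\mathbb E\mathcal R_k\le312K$. The expected number of gradient evaluations is therefore $\sum_{k<K}(1+360\,\mathbb Er_k)\le CK\rho\ell$. ∎

### 5.3 Proof of the main results in Section 4

We use a chain of saddle points with hidden escape directions. Such chains, and the masking of derivatives by rare events, come from [2, 5]. Two features adapt them to the present model. The cutoffs are wide enough to keep the Hessian Lipschitz in the Frobenius norm, and each saddle is switched on slowly enough to satisfy Assumption 2.

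**The function.** Fix integers $N\ge1$ and $d\ge8$, real numbers $m\ge1$ and $\vartheta\in(0,1/2]$, and unit vectors $v_1,\dots,v_N\in\mathbb R^d$. A point $x$ consists of blocks $y_1,\dots,y_N\in\mathbb R^d$ and at least one unused coordinate. Let $\chi$ be a fixed smooth nondecreasing function that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define
$$a(t)=\int_0^{|t|}\chi(u)\Big(1-\chi\Big(\frac u{2m}\Big)\Big)du,\qquad \beta(t)=\int_0^{|t|}u\Big(1-\chi\Big(\frac u2\Big)\Big)du,\qquad \omega(t)=\chi\Big(\frac{|t|}m\Big).$$
Let $R=C_2md^{1/4}$, where the absolute constant $C_2\ge1$ is chosen below, and let $\kappa(y)=1-\chi(\|y\|^2/R^2)$. For a scalar function $h$, write $h_i(x)=\kappa(y_i)h(v_i^Ty_i)$. With $\omega_0\equiv1$, set
$$F_j(x)=\sum_{i=1}^N\frac{\|y_i\|^2}{8m}-\sum_{i=1}^j\big(a_i(x)+\omega_{i-1}(x)\beta_i(x)\big),\qquad F=F_N.$$

**The oracles.** Say that $x$ *hits* block $i$ if $\|y_i\|\le2R$ and $|v_i^Ty_i|\ge\vartheta$. The gradient oracle is $G(x)=\nabla F_j(x)$, where $j$ is the largest block hit by $x$, or $0$ if there is none. For symmetric $J\in\mathbb R^{d\times d}$, put
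$$q_i(x;J)=\tfrac12\omega_{i-1}(x)\kappa(y_i)\,y_i^TJy_i.$$
Also define
$$S_i=\{x:\|y_i\|\le\sqrt2R,\ |v_i^Ty_i|\ge m\},\qquad \eta_i(x)=\min\Big\{1,\frac2m\operatorname{dist}\Big(x,\bigcup_{l\ge i}S_l\Big)\Big\}.$$
A sample is a tuple $\xi=(J_1,\dots,J_N)$ of independent matrices with $\mathbb EJ_i=v_iv_i^T$, and
$$H(x;\xi)=\nabla^2F(x)-\sum_{i=1}^N\eta_i(x)\nabla^2q_i(x;J_i-v_iv_i^T).\tag{15}$$
This estimator is unbiased because $q_i$ is linear in $J$. We use two laws for $J_i$.

- *Rare noise:* $J_i=z_iv_iv_i^T$, where $z_i=1/p$ with probability $p$ and $z_i=0$ otherwise.
- *Gaussian noise*, used only with $m=1$: $J_i=v_iv_i^T+\nu\mathsf G_i$, where $\mathsf G_i$ is the symmetric part of a standard Gaussian $d\times d$ matrix.

**Lemma 5.** *There are absolute constants $C_2$ and $C_0\ge1$ for which the following hold.*

*(i) $F(0)-\inf F\le12Nm$, the Hessian of $F$ is $C_0$-Lipschitz in the Frobenius norm, and $\lambda_{\min}(\nabla^2F)\le0$ everywhere.*

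*(ii) If $\|\nabla F(x)\|<1/2$ and $\lambda_{\min}(\nabla^2F(x))>-1/2$, then $x$ hits every block.*

*(iii) $\|G(x)-\nabla F(x)\|\le C_0\vartheta$ for all $x$.*

*(iv) If $x$ hits no block $l\ge i$, both responses at $x$ can be computed from $x$, $(v_l,J_l)_{l<i}$ and $J_i$. The matrix $J_i$ is needed only for a Hessian query, and, when $i\ge2$, only if $x$ hits block $i-1$.*

*(v) The quantity $(\mathbb E\|H(x;\xi)-\nabla^2F(x)\|_F^3)^{1/3}$ is at most $C_0p^{-2/3}$ for rare noise and at most $C_0\nu d$ for Gaussian noise. For rare noise, Assumption 2 holds with constant $C_0(1+p^{-2/3}/m)$.*

*Proof.* For a smooth function $g$, let $[g]_0,[g]_1,[g]_2$ be the suprema of $|g|$, $\|\nabla g\|$ and $\|\nabla^2g\|_F$. Let $[g]_3$ be the Frobenius Lipschitz constant of $\nabla^2g$. The product rule gives $[gh]_j\le\sum_l\binom jl[g]_l[h]_{j-l}$. Direct differentiation gives
$$[\kappa]_1\le C/R,\qquad[\kappa]_2\le C\sqrt d/R^2,\qquad[\kappa]_3\le C\sqrt d/R^3.$$
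Since $R\ge md^{1/4}$, we obtain, with constants independent of $C_2$,
$$[\kappa]_j,\,[\omega_i]_j\le Cm^{-j},\quad[\beta_i]_j\le C\quad(0\le j\le3),\qquad[a_i]_j\le C\quad(1\le j\le3).\tag{16}$$

(i) The first claim follows from $F(0)=0$, $a\le4m$ and $\beta\le8$. The term $a_i+\omega_{i-1}\beta_i$ involves only $y_{i-1}$ and $y_i$. Terms with indices of equal parity thus involve disjoint blocks, and (16) gives $[F]_3\le C$. The unused coordinate supplies a zero eigenvalue.

(ii) By (16), $\|\nabla_{y_i}F\|\ge\|y_i\|/(4m)-C$. Choose $C_2$ so that this is at least $1$ whenever $\|y_i\|\ge R$. A point as in (ii) then has $\|y_i\|<R$ for all $i$.

Suppose that some $i$ has $|v_i^Ty_i|<2m$, and take the first such index. Then $\omega_{i-1}(x)=1$. Moving $y_i$ along $v_i$ and writing $t=v_i^Ty_i$, we find that $F$ is locally, up to a constant,
$$t^2/(8m)-a(t)-\beta(t)-\lambda\,\omega(t)$$
for some $\lambda\ge0$. The functions $a,\beta,\omega$ are nondecreasing in $|t|$. If $1\le|t|<2m$, then $|a'(t)|+|\beta'(t)|\ge1$, so the derivative has magnitude at least $1/2$. If $|t|<1$, the second derivative is $1/(4m)-1\le-3/4$. Both cases contradict the hypothesis, so every block is hit.

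(iii) If $x$ does not hit block $l$, then near $x$ we have $a_l=\omega_l=0$ and $\beta_l=\frac12\kappa(y_l)(v_l^Ty_l)^2$. Hence, if $x$ hits no block $l\ge i$,
$$F=F_{i-1}-q_i(\cdot\,;v_iv_i^T)\quad\text{near }x.\tag{17}$$
The gradient of the last term vanishes if $\|y_i\|>2R$. Otherwise $|v_i^Ty_i|<\vartheta$, and its norm is at most $\vartheta+C\vartheta^2$. Apply this with $i=j+1$, where $j$ is the largest block hit. If $j=N$, the oracle is exact.

(iv) The claim for $G$ is immediate. If block $l$ is not hit, then $\operatorname{dist}(x,S_l)\ge m/2$. Thus $\eta_i(x)=1$, and each $\eta_l(x)$ with $l<i$ can be computed from $S_l,\dots,S_{i-1}$. The terms of (15) with index above $i$ vanish. By (17), $v_i$ cancels and
$$H(x;\xi)=\nabla^2F_{i-1}(x)-\nabla^2q_i(x;J_i)-\sum_{l<i}\eta_l(x)\nabla^2q_l(x;J_l-v_lv_l^T).$$
If $i\ge2$ and block $i-1$ is not hit, then $q_i$ vanishes near $x$.

(v) The $i$th summand in (15) can be nonzero only if $x\notin\bigcup_{l\ge i}S_l$ and either $i=1$ or $x\in S_{i-1}$. At most one index meets these conditions at any point.

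For rare noise, this summand is $(z_i-1)\Gamma_i(x)$, where $\Gamma_i=\eta_i\nabla^2q_i(\cdot\,;v_iv_i^T)$. Put $\tilde\beta(t)=m^2\beta(t/m)$. Outside the closed set $S_i$ we have $q_i(\cdot\,;v_iv_i^T)=\omega_{i-1}\tilde\beta_i$, and on $S_i$ we have $\eta_i=0$. Therefore $\Gamma_i=\eta_i\nabla^2(\omega_{i-1}\tilde\beta_i)$ everywhere. Since $[\omega_{i-1}\tilde\beta_i]_j\le Cm^{2-j}$, the map $\Gamma_i$ is bounded by $C$ and is $(C/m)$-Lipschitz in the Frobenius norm. At most two summands contribute to a difference between two points. Both claims now follow from $\mathbb E|z_i-1|^3\le p^{-2}$.

For Gaussian noise, the summand vanishes unless $\|y_i\|\le\sqrt2R\le Cd^{1/4}$. By (16), its Frobenius norm is at most
$$C\nu\big(\|\mathsf G_i\|_F+\|\mathsf G_iy_i\|+|y_i^T\mathsf G_iy_i|\big).$$
The three terms have second moments at most $d^2$, $d\|y_i\|^2$ and $\|y_i\|^4$. A centered Gaussian vector $g$ satisfies $\mathbb E\|g\|^4\le3(\mathbb E\|g\|^2)^2$, so the claim follows. ∎

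From now on, the $v_i$ are independent and uniform on the sphere. The next lemma says that a small number of samples does not help to hit a block. We use the Bakry–Émery criterion [3, Sections 5.4 and 5.7]. It states that if a probability density $e^{-V}$ on a compact Riemannian manifold satisfies $\mathrm{Ric}+\nabla^2V\succeq\lambda I$ with $\lambda>0$, then every $1$-Lipschitz function deviates from its mean by at least $t$ with probability at most $2e^{-\lambda t^2/2}$.

**Lemma 6.** *Let $n_0=\lfloor1/(16p)\rfloor$ for rare noise and $n_0=\lfloor10^{-6}\nu^2d\rfloor$ for Gaussian noise. With probability at least $15/16$ over $n_0$ samples of $J_i$, every point $x$ hits block $i$ with conditional probability at most*
$$\pi:=2\exp\Big(-\frac{\sqrt d\,\vartheta^2}{16C_2^2m^2}\Big).$$
*The same bound holds when no sample is observed.*

*Proof.* Suppose that the conditional density of $v_i$ is proportional to $\exp(v^TAv)$ with $\|A\|\le d/16$. The sphere has Ricci curvature $d-2$, and the spherical Hessian of $v^TAv$ has norm at most $4\|A\|$. Since $d\ge8$, the criterion applies with $\lambda=d/2$. The density is even, so $v_i^Ty$ has mean zero. For $\|y\|\le2R$, we get
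$$\Pr(|v_i^Ty|\ge\vartheta)\le2\exp\big(-d\vartheta^2/(16R^2)\big)=\pi.$$

With no samples, we may take $A=0$. For rare noise, all $n_0$ samples vanish with probability at least $15/16$, and then again $A=0$. For Gaussian noise, Bayes' formula and $\|vv^T\|_F=1$ show that $A$ is $\nu^{-2}$ times the sum of the samples. Since $\mathbb E\|\mathsf G_i\|\le2\sqrt d$,
$$\mathbb E\|A\|\le n_0/\nu^2+2\sqrt{n_0d}/\nu\le d/256.$$
Markov's inequality completes the proof. ∎

*Proof of Theorem 2.* **Scaling.** Put $h=8C_0\gamma/L$ and $f(x)=4\gamma h^2F(x/h)$, with $x^0=0$, and scale both oracles accordingly. Choose
$$m=\frac1\theta,\qquad N=\Big\lfloor\frac{\theta T}{3072C_0^2}\Big\rfloor,\qquad \vartheta=\frac\delta{32C_0^2\epsilon},\qquad p=\Big(\frac{4C_0}s\Big)^{3/2},\qquad \nu=\frac s{4C_0d}.$$
The hypotheses ensure that $N\ge1$ and $p\le1$. By Lemma 5, the initial gap is at most $\Delta$, the Hessian is $(L/2)$-Lipschitz, the gradient error is at most $\delta$, and the noise level is at most $\sigma$. For rare noise, the constant in Assumption 2 is at most $\frac L2(1+\theta s)\le L_H$. Gaussian noise is used only when $L_H=\infty$, in which case $m=1$. Every choice of $v_1,\dots,v_N$ thus gives an admissible instance.

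Let $Q'=\lceil16Q\rceil+1$. Taking $d=\lceil Cm^4(\epsilon/\delta)^4\ln^2(TQ)\rceil$ with $C$ large enough ensures that
$$(N+2)Q'\pi\le1/16.\tag{18}$$
The hypothesis on $n$ then gives $n\ge Nd+1$. We describe all queries in the unscaled variables and count the output as a final query.

Since $\lambda_{\min}(\nabla^2f)\le0$ everywhere, Markov's inequality applies to both conditions of Definition 1. With probability at least $3/4$, the output has $\|\nabla f\|<8\epsilon$ and $\lambda_{\min}(\nabla^2f)>-2\gamma$. By Lemma 5(ii), it then hits every block. The algorithm makes more than $Q'$ queries with probability at most $1/16$.

**No block is skipped.** Among the first $Q'$ queries, let $t_i$ be the index of the first that hits some block $l\ge i$, with $t_i=\infty$ if there is none. Put $t_0=1$. The sequence $t_i$ is nondecreasing.

Let *simulation $i$* run the algorithm for at most $Q'$ queries, with the same randomness, and answer every query by the formulas from Lemma 5(iv) for index $i$. Its queries agree with those of the true run up to and including query $t_i$. Simulation $i$ is independent of $v_{i+1}$. By Lemma 6, the event $\mathcal S$ that some simulation $i$ hits block $i+1$ has probability at most $NQ'\pi$.

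If query $t_i$ hits a block $l>i$, then $t_{l-1}=t_i$. This query then belongs to simulation $l-1$, so $\mathcal S$ occurs. Outside $\mathcal S$, query $t_i$ therefore hits block $i$ whenever $t_i<\infty$.

**Most blocks are expensive.** Let $\mathcal A_i$ be the event that simulation $i$ issues a query hitting block $i$ while it has consulted at most $n_0$ distinct samples of $J_i$. Given $v_i$, these samples are independent and identically distributed. We may therefore draw them in advance and hand them out in order of first use.

Condition on the first $n_0$ of them, on the data of the earlier blocks, and on the randomness of the algorithm. This determines all queries relevant to $\mathcal A_i$, and the conditional law of $v_i$ depends only on the $n_0$ samples. Lemma 6 gives $\Pr(\mathcal A_i)\le1/16+Q'\pi$. By Markov's inequality, the probability that at least $N/2$ of the events $\mathcal A_i$ occur is at most $1/8+2Q'\pi$.

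By (18), with probability at least
$$\tfrac34-\tfrac1{16}-\tfrac18-(N+2)Q'\pi\ge\tfrac12,$$
all $t_i$ are finite, $\mathcal S$ fails, and at least $N/2$ of the events $\mathcal A_i$ fail. For each such $i$, at least $n_0+1$ Hessian evaluations before time $t_i$ consult $J_i$. By Lemma 5(iv), they occur at times in $[t_{i-1},t_i)$, and these intervals are disjoint.

The expected number of Hessian evaluations is thus at least $N(n_0+1)/4$ on average over the $v_i$, and hence for some fixed choice of them. For rare noise, $n_0+1\ge s^{3/2}/C$, which proves (4). For Gaussian noise, $n_0+1\ge s^2/(Cd)$, which proves (5). ∎

For Remark 3(i), use $\mathbb E|z_i-1|^2\le1/p$ in Lemma 5(v) and take $p=(4C_0/s)^2$. The rest of the proof is unchanged.
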